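# Smooth Models Need Not Have Smooth Marginals: Minimax Exponents for Sensitivity Indices With Correlated Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a first-order sensitivity index when the correlated inputs are an unknown function of $k\ge2$ independent Gaussian variables. This function and the model have $r$ bounded derivatives, the input of interest has a bounded density, and the output variance is bounded below, all through one sufficiently large constant. If $r<k$, no procedure is uniformly consistent, even when the model is linear and known and the Gaussian variables can be chosen sequentially. If $r>k$, the minimax error from $N$ independent input draws, with the model run at the first $n$, is $n^{-1}+N^{-1/2}+N^{-(1-k/r)}$, up to a subpolynomial factor in each term. In that case we also find the sharp regularity exponent of the conditional expectation.

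---

The parameters of a physical model are often fitted to noisy measurements. They are then uncertain, and they are correlated because they all depend on the same measurement errors. To draw from their distribution, one perturbs the measurements and fits again. The inputs and the output thus take the form

$$\mathbf X=G(\mathbf U),\qquad Y=\eta(\mathbf X),\qquad \mathbf U\sim\mathcal N(0,I_k). \tag{1}$$

We call $\mathbf U$ the *seed*, $G$ the *generator* and $\eta$ the *model*. The influence of $X_1$ is measured by the first-order index

$$S=\frac{\operatorname{Var}(m(X_1))}{\operatorname{Var}(Y)},\qquad m(x)=\mathbb E(Y\mid X_1=x).$$

Da Veiga, Wahl and Gamboa (2008) estimate $S$ by local polynomial smoothing, from one sample of model runs and a second sample of inputs alone. Oakley and O'Hagan (2004) instead fit the whole function $\eta$ and integrate it against conditional distributions. The attraction of the first method is that it fits only functions of one variable. It appears to escape the curse of dimensionality, at the modest price of assuming that the *marginal* $m$ is smooth.

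With independent inputs the price is indeed modest, since $m$ inherits the derivatives of $\eta$. With correlated inputs, $m$ is an average over the level sets of $G_1$, and it need not inherit them. We ask how far the method, or any other, can go when smoothness is required only of the two programs the practitioner runs.

Suppose that $G$ and $\eta$ have $r$ bounded derivatives, that $X_1$ has a bounded density and that $\operatorname{Var}(Y)$ is bounded below. We show that the dimension $k$ of the seed then governs the problem. For $r<k$ the worst-case error does not tend to zero. For $k<r<2k$ the best exponent from $N$ independent draws is $1-k/r$. For $r>2k$ the rate $N^{-1/2}$ is reached, and little more than $\sqrt N$ model runs suffice. The obstruction is already present with two inputs and the model $Y=X_2$.

Section 1 reviews earlier work and Section 2 states the results. Section 3 constructs the examples behind the lower bounds, and Section 4 discusses their scope. The proofs are in the appendix.

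## 1. EARLIER WORK ON THE MARGINALS

### 1.1 Estimators That Assume a Smooth Marginal

The expansions of Da Veiga, Wahl and Gamboa (2008) use three derivatives of $m$. Root-$n$ estimators have been obtained by one-step correction (Doksum and Samarov 1995), by orthogonal series (Da Veiga and Gamboa 2013) and by ranks (Gamboa, Gremaud, Klein and Lagnoux 2022, after Chatterjee 2021). Dette and Han (2026) prove efficiency of a cross-fitted estimator, the main condition being that $m$ is estimated in $L^2$ faster than $n^{-1/4}$. These results take the regularity of $m$ as a hypothesis, or deduce it from independence of the inputs. They do not say when it holds in (1).

### 1.2 Lower Bounds

Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) show that, with one covariate, functionals of this kind lose the root-$n$ rate below Hölder smoothness $1/4$. Aronow and Lopatto (2026) study variance estimation when the design density is rough. Bücher and Dette (2024) give impossibility results for Chatterjee's coefficient when nothing is assumed. In this literature the unfavorable distributions are prescribed directly. Ours must be produced by a generator and a model with bounded derivatives. We use the standard method of two priors (Tsybakov 2009), with the familiar device of random bits of fixed parity.

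### 1.3 Images of Measures Under Smooth Maps

Smooth generators have been studied as a statistical model by Schreuder, Brunel and Dalalyan (2021), among others. Fractional regularity of an image measure is known under finite-type conditions (Christ, Nagel, Stein and Wainger 1999), under negative moments of the gradient (Kosov 2018), and for polynomial maps (Kosov and Zhukova 2026). We assume only that the image density is bounded.

The threshold $r=k$ is that of Sard's (1942) theorem, made quantitative by Yomdin (1983). Our examples descend from Whitney's (1935) counterexample, in the form of a sum of one-variable staircases (see Grinberg 1985). Our upper bound uses the key lemma of the stationary set method of Basu, Guo, Zhang and Zorin-Kranich (2021). To our knowledge, neither the regularity of $m$ nor the minimax rate for $S$ was known in model (1).

## 2. THE COST OF ESTIMATING THE INDEX

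### 2.1 Formulation of the Problem

Fix integers $d\ge2$, $k\ge2$ and $r\ge1$, where $d$ is the number of inputs, and fix a constant $B\ge B_0(k,r)$. Let $\mathcal M$ be the class of pairs $(G,\eta)$ satisfying (A1)–(A3) of the appendix. In short, all derivatives of order at most $r$ and the density of $X_1$ are bounded by $B$, and $\operatorname{Var}(Y)\ge1/B$. Positive constants $c,C$ depend only on $d,k,r,B$. We put

$$\alpha=1-k/r.$$

We observe independent draws $\mathbf X^1,\dots,\mathbf X^N$ and the outputs $Y^j=\eta(\mathbf X^j)$ for $j\le n$, where $2\le n\le N$. This is the two-sample scheme of Da Veiga, Wahl and Gamboa, with a second sample of size $N-n$. The minimax risk is

$$R(n,N)=\inf_{\hat S}\ \sup_{\mathcal M}\ \mathbb E|\hat S-S|.$$

We measure the worst-case regularity of the marginal at scale $h$ by

$$\omega(h)=\sup_{\mathcal M}\ \inf_{\tilde m}\ \big\{\mathbb E|m(X_1)-\tilde m(X_1)|+h\operatorname{TV}(\tilde m)\big\},$$

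where $\operatorname{TV}$ is the total variation on $[-B,B]$. A uniform bound on a single derivative of $m$ would give $\omega(h)\le Ch$.

### 2.2 An Estimator

The upper bound is reached by combining a response surface with the difference estimator of Rice (1984).

*Step 1.* Choose, measurably, any $\hat\eta$ that interpolates the $n$ runs and whose derivatives of order at most $r$ are bounded by $B$. Put $\hat Y^j=\hat\eta(\mathbf X^j)$ for $j\le N$.

*Step 2.* Sort the $N$ draws by their first coordinate and compute

$$\hat T=\frac1{2N}\sum_{j=1}^{N-1}\big(\hat Y^{(j+1)}-\hat Y^{(j)}\big)^2 .$$

*Step 3.* Return $\hat S=1-\hat T/\max(\hat\sigma^2,1/B)$, where $\hat\sigma^2$ is the empirical variance of the $\hat Y^j$.

### 2.3 Theoretical Results

The first result allows much more than independent sampling. A *sequential procedure* chooses seeds $\mathbf u^1,\dots,\mathbf u^N\in\mathbb R^k$, possibly at random, and sees each $G(\mathbf u^t)$ before choosing the next seed.

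**Theorem 1.** *Let $r<k$. For every $N$ and every sequential procedure with output $\hat S$, there is a pair in $\mathcal M$ with $\eta(\mathbf x)=x_2$ for which $\mathbb E|\hat S-S|\ge c$. In particular $R(n,N)\ge c$ for all $n$ and $N$.*

**Theorem 2.** *Let $r>k$. For $0<h\le1/2$,*

$$c\,h^{\alpha}\big(\log\tfrac1h\big)^{-3k}\ \le\ \omega(h)\ \le\ C\,h^{\alpha}\big(\log\tfrac1h\big)^{k/2+2}.$$

**Theorem 3.** *If $r\ge k$, then*

$$R(n,N)\ge c\left\{\frac{e^{-C\sqrt{\log n}}}{n}+\frac1{\sqrt N}+\frac{e^{-C\sqrt{\log N}}}{N^{\alpha}}\right\}.$$

*The last term remains a lower bound if $\eta(\mathbf x)=x_2$ is known and the $N$ seeds are observed. If $r>k$, the estimator of Section 2.2 satisfies*

$$\sup_{\mathcal M}\mathbb E|\hat S-S|\le C\left\{\frac{(\log n)^{k/2}}{n}+\frac1{\sqrt N}+\frac{(\log N)^{k/2+2}}{N^{\alpha}}\right\}.$$

*Remark 1.* Since $\alpha<1$, no finite $r$ gives a uniform bound on even the first derivative of $m$. This does not contradict the expansions of Da Veiga, Wahl and Gamboa, which concern a fixed smooth marginal. It shows that their hypothesis is not controlled by the smoothness of the programs.

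*Remark 2.* The bound on the density cannot simply be dropped. Multiplying $G_1$ by a small constant leaves $S$ unchanged and shrinks its derivatives. The generators used for Theorem 1 are infinitely differentiable, so without that bound the theorem would hold for every $r$.

## 3. EXAMPLES

The idea is to write the digits of $k$ seed coordinates into the single number $X_1$. About $2^{kJ}$ cells of side $2^{-J}$ are sent to disjoint intervals of length $2^{-kJ}$. Doing so smoothly costs roughly $2^{(r-k)J}$ in the $r$th derivative. The marginal can then be altered on each interval separately.

### 3.1 Smooth Staircases

Fix a $C^\infty$ probability density $\theta$ with support in $(-1/6,5/6)$, equal to a positive constant on the *plateau* $[-1/12,3/4]$. Let $J\ge1$ and $\delta=2^{-kJ}$. Take weights $\gamma_1,\dots,\gamma_J$ proportional to $j^{-2}+(J+1-j)^{-2}$, with sum $1/2$. Then

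$$\gamma_j\ge cj^{-2},\qquad \gamma_J\ge c,\qquad \gamma_j\le4\gamma_{j-1}.$$

For $i\le k$ and $j\le J$ define

$$D_{i,j}=\Big\{\sum_{t=1}^{j}e_t\,2^{-k(t-1)-i}:\ e_t\in\{0,1\}\Big\},\qquad \pi_{i,j}(x)=2^{(k-1)j}\sum_{z\in D_{i,j}}\theta\big(2^{kj}(x-z)\big).$$

Addition maps $D_{1,j}\times\dots\times D_{k,j}$ bijectively onto the multiples of $2^{-kj}$ in $[0,1)$. The function

$$\pi_i=\frac18+\sum_{j=1}^J\gamma_j\pi_{i,j}$$

is a probability density on $[-2,2]$. Our staircase is its quantile function $Q_i:[0,1]\to[-2,2]$.

**Lemma 1.** *The following hold, with constants independent of $J$.*

*(i) $\pi_i=1/8$ outside $(-1/24,17/24)$. On each interval $z+[0,3\delta/4]$ with $z\in D_{i,J}$, $\pi_i$ equals one constant $\pi_*\asymp2^{(k-1)J}$.*

*(ii) $Q_i$ is $C^\infty$, and its derivatives of order at most $r$ are bounded by $C\max_{j\le J}2^{(r-k)j}j^{2r}$.*

*(iii) The convolution $\pi_1*\dots*\pi_k$ is bounded by $C$.*

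### 3.2 Cells and Hidden Bits

For $z\in D_{1,J}\times\dots\times D_{k,J}$ put $s_z=\sum_i z_i$. There are $1/\delta$ such vectors $z$. Attach to $\xi\in\mathbb R^k$ the local coordinates

$$y_i=\frac{\xi_i-z_i}{\delta}\quad(2\le i\le k),\qquad s=\frac{\sum_i\xi_i-s_z}{\delta}.$$

The *cell* $E_z$ is the set where $(y,s)$ lies in $E=(0,\frac1{4k})^{k-1}\times(\frac14,\frac34)$. The cells are disjoint. On $E_z$ we have $\xi_i\in z_i+[0,3\delta/4]$ for every $i$, so each $\pi_i(\xi_i)$ equals $\pi_*$.

Fix a nonzero $C^\infty$ function $\beta\ge0$, compactly supported in $E$, with $|\partial_s\beta|\le1/2$. For each $y$, the map $s\mapsto s+\beta(y,s)$ is a diffeomorphism of $[1/4,3/4]$. Take the images of Lebesgue measure on $E$ under $s+\beta(y,s)$ and under $s$, and let $\psi$ be the first density minus the second. It is bounded and vanishes outside $[1/4,3/4]$. Moreover,

$$\int\psi=0,\qquad \int s\,\psi(s)\,ds=\int\beta>0,$$

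so $\psi$ takes each sign on a set of positive measure.

Given $L\ge1$, cut $E_z$ into $L$ equal *slices* along $y_2$. The $l$th slice carries the bump

$$\beta_{z,l}(\xi)=\delta\,\beta\Big(Ly_2-\frac{l-1}{4k},\,y_3,\dots,y_k,\,s\Big).$$

Each bump will be switched on or off by a bit $\sigma_{z,l}\in\{0,1\}$.

In both examples below, $\xi_i=Q_i(\Phi(U_i))$ unless stated otherwise, where $\Phi$ is the normal distribution function. We take

$$Y=X_2=\chi(\xi_2),\qquad X_i=0\quad(i>2).$$

Here $\chi$ is a fixed $C^\infty$ function with values in $[0,1]$, equal to $1$ on $(-\infty,-1/2]$ and to $0$ on $[-1/4,\infty)$. Since $Q_2$ is affine where $\chi$ varies, $G_2$ has bounded derivatives and does not depend on $J$. Also $\operatorname{Var}(Y)\ge c$.

### 3.3 First Example: Twin Cells

Let $r<k$ and $L=1$. Extend $Q_1$ and $Q_2$ to $\mathbb R$ by $Q_i(v+1)=Q_i(v)+4$. Let $\tau(v)=v+W(v)$, where $W$ is $C^\infty$ and its derivatives of order at most $r+1$ are bounded by $1/8$. With $\mathbf e_1,\mathbf e_2$ the first two unit vectors, put

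$$\xi_1=Q_1\big(\tau(3\Phi(U_1))\big),\qquad \xi_2=Q_2\big(2\Phi(U_2)\big),$$

$$X_1=\sum_i\xi_i+\sum_z\big\{\sigma_{z,1}\,\beta_{z,1}(\xi-4\mathbf e_1)+\sigma_{z,2}\,\beta_{z,1}(\xi-4\mathbf e_2)\big\}. \tag{2}$$

The *twins* $E_z+4\mathbf e_1$ and $E_z+4\mathbf e_2$ produce the same values of $X_1$. The index depends on how often their bits agree. A random $W$ will prevent any procedure from finding a pair of twins.

### 3.4 Second Example: A Staircase in the Tail

Let $r\ge k$ and $L\le J$. We now pay for the derivatives by shrinking the staircase and placing it on a set of seeds of probability

$$w=2^{-(r-k)J}J^{-3r}.$$

Extend $Q_1$ to $[1,\infty)$ with slope $8$, and put

$$\xi_1=Q_1\big(\Phi(U_1)/w\big),\qquad X_1=w\Big\{\sum_i\xi_i+\sum_{z,l}\sigma_{z,l}\,\beta_{z,l}(\xi)\Big\}. \tag{3}$$

Let $h=w\delta$. The intervals $I_z=[ws_z,ws_z+h)$ partition $[0,w)$. Write $p_\sigma$ for the density of $X_1$, and set $q=mp_\sigma$ and $|\sigma_z|=\sum_l\sigma_{z,l}$.

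**Lemma 2.** *All the pairs defined by (3) belong to $\mathcal M$. The function $q$ does not depend on $\sigma$, and $c\le q\le p_\sigma\le C$ on $[0,w)$. Outside this interval $p_\sigma=p_0$. For a constant $\lambda\asymp1$,*

$$p_\sigma(x)=p_0(x)+\frac{\lambda|\sigma_z|}{L}\,\psi\Big(\frac{x-ws_z}{h}\Big),\qquad x\in I_z. \tag{4}$$

## 4. DISCUSSION AND CONCLUSION

Smoothing in one variable does not by itself remove the curse of dimensionality from sensitivity analysis with correlated inputs. In model (1), the curse moves into the hypothesis on the marginal. Over $\mathcal M$ and with independent draws, polynomial rates exist exactly when $r>k$. The exponent $1/2$ is available exactly when $r\ge2k$.

The results also show where effort should go. For $r>k$, accuracy $\varepsilon$ takes $\varepsilon^{-1+o(1)}$ model runs at independent draws, but $\varepsilon^{-\max(2,\,r/(r-k))+o(1)}$ draws of the inputs. The estimator that achieves this uses a response surface together with a one-dimensional method. This supports the advice of Da Veiga, Wahl and Gamboa to treat the two approaches as complementary.

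These are worst-case statements, and a particular fitting procedure may behave much better. The lower bound for $r>k$ uses independent seeds, the Gaussian tail and an unknown density for $X_1$. We have not determined the exponent for chosen seeds, for seeds uniform on a cube, or for known margins. At $r=k$ we prove only that no polynomial rate exists.

## APPENDIX: PROOFS OF THEOREMS

### A.1 Assumptions and Tools

Let $\|F\|_r$ be the largest supremum norm of the partial derivatives of $F$ of orders $0,\dots,r$.

(A1) $G:\mathbb R^k\to\mathbb R^d$ and $\eta:[-B,B]^d\to\mathbb R$ are $C^r$, with $\|G_i\|_r\le B$ for all $i$ and $\|\eta\|_r\le B$.

(A2) $X_1$ has a density $p\le B$.

(A3) $\operatorname{Var}(Y)\ge1/B$.

The constant $B_0(k,r)\ge1$ is taken large enough for our examples to satisfy these conditions. We use two tools.

**Sections of semialgebraic sets** (Basu, Guo, Zhang and Zorin-Kranich 2021, Lemma 2.9). Let a bounded semialgebraic subset of $\mathbb R^{a}\times\mathbb R$ be given. The volume of its section at $x\in\mathbb R$ changes monotonicity a bounded number of times. The bound depends only on $a$ and on the number and degrees of the defining polynomials.

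**Two priors.** Suppose that two priors give laws of the data within total variation distance $1/4$. Suppose also that under prior $i\in\{0,1\}$ a functional lies within $\Delta/4$ of $\mu_i$ with probability at least $7/8$, where $|\mu_0-\mu_1|\ge\Delta$. The $\mu_i$ may be functions of the data. Then every estimator has mean absolute error at least $\Delta/16$ under one of the priors. Indeed, the test that selects the $\mu_i$ nearer to the estimate has error probabilities summing to at least $3/4$. So under one prior the estimate misses by at least $\Delta/4$ with probability at least $1/4$.

Within each of our two examples the law of $Y$ is fixed. It therefore suffices to bound from below the error in estimating $\mathbb E\,m(X_1)^2=\int q^2/p$, where $q=mp$.

### A.2 Proofs of Lemmas 1 and 2

*Lemma 1(i).* The bumps making up $\pi_{i,j}$ have disjoint supports, because their centers are distinct multiples of $2^{-kj}$. Measured from its parent's center in units of $2^{-kj}$, a bump of level $j+1$ has support in

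$$[0,\tfrac12]+2^{-k}(-\tfrac16,\tfrac56)\subset(-\tfrac1{24},\tfrac{17}{24}).$$

It thus lies in the interior of its parent's plateau. The same computation with $j=0$ locates the bumps of level 1. This gives (i), with $\pi_*=1/8+\theta(0)\sum_j\gamma_j2^{(k-1)j}$.

*Lemma 1(ii).* Let $x=Q_i(v)$. If $x$ is in the support of no bump, then $Q_i$ has slope 8 near $v$. Otherwise let $j$ be the deepest level whose support contains $x$, and put $b=\gamma_j2^{(k-1)j}$. The parent's plateau, or the constant $1/8$ if $j=1$, gives $\pi_i(x)\ge cb$. Only level $j$ varies near $x$, so $|\pi_i^{(a)}(x)|\le Cb\,2^{kja}$ for $1\le a\le r$.

By induction from $Q_i'=1/\pi_i(Q_i)$, the derivative $Q_i^{(a)}(v)$ is a fixed linear combination of terms $\pi_i^{-a}\prod_t(\pi_i^{(a_t)}/\pi_i)$ evaluated at $x$, with $a_t\ge1$ and $\sum_t a_t=a-1$. Hence, for $1\le a\le r$,

$$|Q_i^{(a)}(v)|\le Cb^{-a}2^{kj(a-1)}=C\,2^{-kj}(2^j/\gamma_j)^a\le C\,2^{(r-k)j}j^{2r}.$$

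*Lemma 1(iii).* Draw independent variables from the mixtures $\pi_i$ and condition on their components. If one component is the uniform one, the sum has density at most $1/4$. Otherwise let $j$ be the smallest of the $k$ levels. The first $j$ digits of the $k$ centers add up to a uniform multiple of $2^{-kj}$ in $[0,1)$. Adding the $\theta$-noise of one variable of level $j$ gives a density bounded by $\sup\theta$. The remaining terms are independent of these, so they cannot increase the bound. ∎

*Lemma 2.* We first check (A1). Where $\Phi(u_1)\ge w$, we have $w\xi_1=8\Phi(u_1)-6w$. Elsewhere we use the Gaussian tail estimate

$$|\Phi^{(a)}|\le C\,\Phi\,\big(1+\log(1/\Phi)\big)^{a/2}.$$

It shows that the $a$th derivative of $v_1=\Phi(u_1)/w$ is at most $CJ^{a/2}$ where $v_1\le1$. On a cell, $y$ and $s$ are affine in $(v_1,\Phi(u_2),\dots,\Phi(u_k))$, with slopes at most $1/(\pi_*\delta)\asymp2^J$. Together with Lemma 1(ii), this gives

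$$\|G_1\|_r\le C+CwJ^{r/2}\,2^{(r-k)J}(J^{2r}+L^r)\le C.$$

The density of $\xi_1$ is $w\pi_1$ on $[-2,2]$ and at most $w/8$ elsewhere. Lemma 1(iii) then gives $p_0\le C$.

On a cell, the law of $\xi$ has constant density $w(\pi_*\delta)^k=\lambda h$ in the coordinates $(y,s)$, where $\lambda=\pi_*^k\delta^{k-1}\asymp1$. Switching on one slice changes the density of $(X_1-ws_z)/h$ by $\lambda h\psi/L$. The slices are disjoint, so (4) and (A2) follow.

The function $q$ is the density of the measure $\mathbb E(Y;\,X_1\in\cdot)$. It does not depend on $\sigma$, since $Y=0$ on the cells. It is at most $p_\sigma$, since $Y\le1$.

Finally, the event $\{-1\le\xi_2\le-1/2,\ 0\le\xi_i\le1/k\text{ for }i\ge3\}$ has probability at least $c$. On it, $Y=1$ and $X_1=w\sum_i\xi_i$. For $x\in[0,w)$, the value $x/w-\sum_{i\ge2}\xi_i$ then lies in $[-2,2]$, where $\xi_1$ has density at least $w/8$. Hence $q(x)\ge c$. ∎

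### A.3 Proof of Theorem 1

We use example (2). Under the *even* prior, the pairs $(\sigma_{z,1},\sigma_{z,2})$ are independent and uniform on $\{00,11\}$. Under the *odd* prior they are independent and uniform on $\{01,10\}$.

*Membership in $\mathcal M$.* Since $r<k$, Lemma 1(ii) bounds the derivatives of the $Q_i$ uniformly in $J$. Those of the bumps, as functions of the seed, are at most $C\delta2^{rJ}\le C$.

The variable $V=\tau(3\Phi(U_1))$ has a bounded density, which is Lipschitz and bounded below on $(1/8,23/8)$. So the law of $\xi$ is dominated by a constant times the sum of boundedly many translates of $\pi_1\otimes\dots\otimes\pi_k$. Lemma 1(iii) gives $p_0\le C$. As in Lemma 2, $q$ does not depend on $\sigma$, and $c\le q\le p_\sigma$ on $[4,5]$.

On each twin, $V$ stays in a subinterval of $(1/8,23/8)$ of length $O(2^{-J})$. The density of $\xi$ there is thus constant up to a factor $1+O(2^{-J})$. On $[4+s_z,4+s_z+\delta)$ we obtain

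$$p_\sigma=p_0+\sigma_{z,1}b_1+\sigma_{z,2}b_2,\qquad b_l(x)=\lambda_{z,l}\,\psi\Big(\frac{x-4-s_z}{\delta}\Big)+O(2^{-J}),$$

with $\lambda_{z,l}\asymp1$. Outside $[4,5)$ we have $p_\sigma=p_0$. Hence (A2) holds.

*Separation.* Fix $W$. The interval attached to $z$ contributes the following amount to the even mean of $\int q^2/p_\sigma$ minus its odd mean:

$$\frac12\int\frac{q^2\,b_1b_2\,(2p_0+b_1+b_2)}{p_0(p_0+b_1)(p_0+b_2)(p_0+b_1+b_2)}\ \ge\ \delta\,(c-C2^{-J}).$$

For large $J$ the two means therefore differ by at least $c$, whatever $W$ is. Given $W$, the functional is a constant plus $1/\delta$ independent terms of size $O(\delta)$. Its variance is at most $C\delta$.

*Hiding the twins.* Let $\zeta$ be $C^\infty$, supported in $(-1,1)$ and equal to 1 on $[-1/2,1/2]$. Take $Z_{t,\nu}$ uniform on $[-1,1]$, independent of each other and of the bits, and put

$$W(v)=c_0\sum_{t=1}^N2^{-t}\varepsilon_t^{r+1}\sum_{\nu\in\mathbb Z}Z_{t,\nu}\,\zeta(v/\varepsilon_t-\nu).$$

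The scales are defined by

$$\varepsilon_1=\frac16,\qquad M_t=\frac{2^t}{c_0\varepsilon_t^{r+1}},\qquad \varepsilon_{t+1}=\min\Big(\frac{\varepsilon_t}2,\frac1{96N^2M_t}\Big).$$

A small $c_0$, depending only on $r$, ensures $\|W\|_{r+1}\le1/8$.

Let $v_t=3\Phi(u_1^t)$. Call stage $t$ *good* if

$$|\tau(v_a)-\tau(v_b)-1|\ge6\varepsilon_{t+1}\qquad\text{for all }a,b\le t.$$

Stage 0 is good, and the condition always holds for $a=b$. Suppose that stage $t-1$ is good. If $v_t$ is within $2\varepsilon_t$ of an earlier $v_a$, then $|\tau(v_t)-\tau(v_a)|\le3\varepsilon_t$, and stage $t$ is good.

Otherwise choose $\nu$ with $|v_t/\varepsilon_t-\nu|\le1/2$. The coefficient $Z_{t,\nu}$ has entered no earlier answer. Condition on the bits, on the randomness of the procedure and on all the coefficients used so far. Then $Z_{t,\nu}$ is still uniform and independent of the other unused coefficients, so $\tau(v_t)$ has conditional density at most $M_t$. The values that make stage $t$ bad have Lebesgue measure at most $24N\varepsilon_{t+1}$. They therefore have probability at most $1/(4N)$.

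It follows that stage $N$ is good with probability at least $3/4$, for every $J$.

*Conclusion.* If seeds $a$ and $b$ fall in $E_z+4\mathbf e_1$ and $E_z+4\mathbf e_2$, then $|\tau(v_a)-\tau(v_b)-1|\le C2^{-J}$. Take $J$ so large that this is less than $6\varepsilon_{N+1}$. With probability at least $3/4$, no pair of twins is then visited.

Each answer involves at most one bit, and under either prior the first bit met in a pair is a fresh fair coin. We can thus couple the two experiments, with the same $W$, so that they agree until a pair of twins has been visited. The two laws of $W$ together with the observations are within total variation distance $1/4$. Apply the two-priors bound, counting $W$ as part of the data and increasing $J$ if necessary. The resulting constant does not depend on $N$.

Independent sampling is a particular sequential procedure, and runs of a known model add no information. Hence $R(n,N)\ge c$. ∎

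### A.4 Proof of Theorem 2

*Upper bound.* We may assume that $h$ is small. Put $\Lambda=\log(1/h)$, $g=G_1$ and $F=(\eta\circ G)\varphi$, where $\varphi$ is the density of $\mathbf U$. Let $K_h(x)=h/(\pi(h^2+x^2))$ be the Cauchy kernel. It is rational, and it satisfies $|(\log K_h)'|\le1/h$ and $K_h*K_h=K_{2h}$. Set $p_h=K_h*p\le B$ and

$$q_h(x)=K_h*q(x)=\int K_h(x-g(u))\,F(u)\,du.$$

The main step is the estimate

$$\int_{\mathbb R}\frac{|q_h'|+|p_h'|}{p_h+h}\ \le\ C\,h^{-k/r}\Lambda^{k/2+1}. \tag{5}$$

We treat $q_h$. The proof for $p_h$ is the same with $F=\varphi$.

Let $t=\lceil3\sqrt\Lambda\rceil$. The seeds outside $[-t,t]^k$ have probability at most $Ch^2$. Since $\|K_h'\|_1\le C/h$, they contribute at most $C$ to (5).

Let $j_0$ be the least integer with $2^{-rj_0}\le h$. For $j\ge j_0$ put $\epsilon_j=2^{-rj}/h\le1$, and divide $[-t,t]^k$ into dyadic cubes of side $2^{-j}$. On each cube let $g_j$ and $F_j$ be the Taylor polynomials of degree $r-1$ of $g$ and $F$ at its center. For small $h$, the function $\varphi$ varies by a bounded factor on each cube, and $t^r\le1/h$. Hence

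$$|g-g_j|\le C\epsilon_jh,\qquad |F-F_j|\le Ct^r2^{-rj}\varphi\le C\epsilon_j\varphi.$$

Consequently $A_j(x,u)=K_h(x-g_j(u))F_j(u)$ satisfies

$$|A_j(x,u)-K_h(x-g(u))F(u)|\le C\epsilon_jK_h(x-g(u))\varphi(u).$$

Set $A_{j_0-1}=0$, and note that $\epsilon_{j_0}\ge2^{-r}$. For each cube $\Omega$ of level $j\ge j_0$, the function

$$a_\Omega(x)=\int_\Omega(A_j-A_{j-1})(x,u)\,du$$

then obeys

$$|a_\Omega|\le C\epsilon_j\,p_h\le C\epsilon_j. \tag{6}$$

The last inequality is where (A2) enters. Summed level by level, the $a_\Omega$ converge pointwise to the part of $q_h$ coming from $[-t,t]^k$.

On $\mathbb R\times\Omega$, the function $A_j-A_{j-1}$ is bounded and rational, with degree bounded in terms of $r$. Apply the section lemma to

$$\{(u,y,x):\ u\in\Omega,\ |x|\le M,\ -M\le y\le(A_j-A_{j-1})(x,u)\}.$$

For large $M$, its section at $x\in[-M,M]$ has volume $a_\Omega(x)+M|\Omega|$. The bound in the lemma does not depend on $M$, so $a_\Omega$ has at most $C$ intervals of monotonicity. Integrating over each of them and using (6),

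$$\int\frac{|a_\Omega'|}{p_h+h}\le C\epsilon_j\int\frac{|a_\Omega'|}{|a_\Omega|+\epsilon_jh}\le C\epsilon_j\Lambda.$$

There are $(2t)^k2^{kj}$ cubes at level $j$. Since $r>k$,

$$\sum_{j\ge j_0}t^k2^{kj}\epsilon_j\Lambda\le Ct^k2^{kj_0}\Lambda\le Ch^{-k/r}\Lambda^{k/2+1}.$$

As $p_h+h$ is bounded, the series of derivatives converges in $L^1$. This justifies termwise differentiation and proves (5).

In particular $\|q_h'\|_1\le Ch^{-k/r}\Lambda^{k/2+1}$. Therefore

$$\|q_{2h}-q_h\|_1\le\int K_h(y)\min\big(|y|\,\|q_h'\|_1,\,2B\big)\,dy\le Ch^\alpha\Lambda^{k/2+2}.$$

Summing over the scales $h/2,h/4,\dots$ gives the same bound for $\|q-q_h\|_1$, and likewise for $\|p-p_h\|_1$.

Take $\tilde m=q_h/p_h$, so that $|\tilde m|\le B$. Then

$$\mathbb E|m(X_1)-\tilde m(X_1)|=\int|q-\tilde mp|\le\|q-q_h\|_1+B\|p-p_h\|_1\le Ch^\alpha\Lambda^{k/2+2}.$$

On $[-B,B]$ we have $p_h\ge ch$ and $|\tilde m'|\le(|q_h'|+B|p_h'|)/p_h$. So (5) gives $h\operatorname{TV}(\tilde m)\le Ch^\alpha\Lambda^{k/2+1}$.

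*Lower bound.* Use example (3) with $L=1$. On $I_z$ there are two possible marginals, and by (4) their difference is $\lambda q\psi/(p_0(p_0+\lambda\psi))$. This exceeds $c$ on a subset of $I_z$ of measure $ch$, and is below $-c$ on another. So one of the two marginals is at $L^1(I_z)$ distance at least $ch$ from the constants. Choose that one for each $z$.

For every $\tilde m$ and every $z$ we then have

$$\int_{I_z}|m-\tilde m|+h\operatorname{TV}(\tilde m;I_z)\ge ch.$$

Sum over the $1/\delta$ intervals and use $p_\sigma\ge c$. This gives $\omega(h)\ge cw=ch^\alpha J^{-3k}$ at $h=2^{-rJ}J^{-3r}$. Consecutive values of this sequence have bounded ratio and $\omega$ is nondecreasing, so the bound extends to all $h\le1/2$. ∎

### A.5 Proof of Theorem 3

**The term $N^{-\alpha}$.** It suffices to treat $n=N$ with $N$ large, since more data cannot increase the minimax risk. Use example (3), with $L=2\lceil\sqrt{\log N}\rceil$ and with $J$ the least integer such that $2^{rJ}\ge Ne^L$. For large $N$,

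$$L\le J,\qquad Nh\le e^{-L},\qquad w\ge N^{-\alpha}e^{-C\sqrt{\log N}}.$$

Let the vectors $\sigma_z\in\{0,1\}^L$ be independent. Under one prior they are uniform among vectors of even weight, and under the other among vectors of odd weight.

Any $L-1$ coordinates of $\sigma_z$ are independent fair bits under both priors. Given the seeds, the data therefore have the same law unless all $L$ slices of some cell are visited. Each slice has probability at most $Ch$, so this event has probability at most

$$\delta^{-1}(CNh)^L\le2^rNe^L(Ce^{-L})^L.$$

The bound tends to zero because $L^2\ge4\log N$.

On $I_z$ put $b(x)=\lambda\psi((x-ws_z)/h)/L$. By (4), this interval contributes the following amount to the even mean of $\int q^2/p_\sigma$ minus its odd mean:

$$2^{1-L}\int_{I_z}\sum_{l=0}^L(-1)^l\binom Ll\frac{q^2}{p_0+lb}=2^{1-L}\int_{I_z}\frac{q^2\,L!\,b^L}{\prod_{l=0}^L(p_0+lb)}\ \ge\ h\,e^{-CL}.$$

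For the inequality we used that $L$ is even, that $c\le q\le p_0+lb\le C$, that $L!\ge(L/e)^L$, and that $\int_0^1|\psi|^L\ge(\int_0^1|\psi|)^L$.

The two means thus differ by at least $\Delta=we^{-CL}$. Under either prior the standard deviation is at most $Cw\sqrt\delta$. This is $o(\Delta)$, because $\delta\le N^{-k/r}$. The two-priors bound gives the claim.

**The term $N^{-1/2}$.** Take $X_1=\Phi(U_1)$ and $Y=X_2=\Phi(\rho U_1+\sqrt{1-\rho^2}\,U_2)$, with the other inputs zero. The formula for the rank correlation of a Gaussian pair gives $S=(6/\pi)\arcsin(\rho^2/2)$. Compare $\rho=1/2$ with $\rho=1/2+c_1N^{-1/2}$. The Kullback–Leibler divergence of the samples is $O(c_1^2)$, and the indices differ by order $c_1N^{-1/2}$. A small constant $c_1$ gives the claim.

**The term $n^{-1}$.** Let $\mathbb P(U_2>t)=1/(4n)$. Let $\chi_0$ be a smooth step, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Take $X_1=\Phi(U_1)$ and $X_2=\chi_0(U_2-t)$, and compare the models $x_1/2$ and $(x_1+x_2)/2$. The data coincide with probability at least $3/4$. The indices are $1$ and $(1+12\operatorname{Var}X_2)^{-1}$, and

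$$\operatorname{Var}X_2\ge\tfrac12\,\mathbb P(U_2>t+1)\ge n^{-1}e^{-C\sqrt{\log n}}.$$

This completes the lower bound.

**Upper bound: the response surface.** Consider $n+1$ independent draws, and put

$$e_a=\sup\big\{|f(\mathbf X^a)|:\ \|f\|_r\le2B,\ f(\mathbf X^b)=0\text{ for all }b\ne a\big\}\le2B.$$

By exchangeability, the mean absolute error of $\hat\eta$ at a new draw is at most $(n+1)^{-1}\,\mathbb E\sum_ae_a$.

Let $t=\lceil2\sqrt{\log n}\rceil$. The draws with seeds outside $[-t,t]^k$ contribute at most $C$ to $\mathbb E\sum_ae_a$. Since $G$ is Lipschitz, for each $j\ge0$ the other draws lie in at most $Ct^k2^{kj}$ dyadic cubes of side $2^{-j}$ in $\mathbb R^d$.

In each cube, view the draws as evaluation functionals on polynomials of degree less than $r$. Choose among them a basis of their span with maximal volume. It has at most $C$ elements. By Cramer's rule, every other draw in the cube is a combination of these with coefficients in $[-1,1]$.

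Suppose that $\mathbf X^a$ is not in the basis and that $f$ is as in the definition of $e_a$. A Taylor polynomial of $f$ in the cube is $O(2^{-rj})$ at the basis points, hence also at $\mathbf X^a$. Thus $e_a\le C2^{-rj}$ for all but $Ct^k2^{kj}$ of these draws. Summing over $j$,

$$\mathbb E\sum_ae_a\le C+Ct^k\sum_{j\ge0}2^{(k-r)j}\le C(\log n)^{k/2}.$$

All outputs are bounded by $B$. Replacing each $\hat Y^j$ by $\eta(\mathbf X^j)$ therefore changes $\hat T$ and $\hat\sigma^2$ by at most $C(\log n)^{k/2}/n$ in mean absolute value.

**Upper bound: the differences.** Let $T$ be the statistic of Step 2 computed with the true outputs. Changing one draw changes $T$ by at most $C/N$. The Efron–Stein inequality gives $\operatorname{Var}(T)\le C/N$.

Conditioning on the first coordinates of the draws,

$$\big|\mathbb ET-\mathbb E\operatorname{Var}(Y\mid X_1)\big|\le\frac CN+\frac1{2N}\,\mathbb E\sum_{j<N}\big(m(X_1^{(j+1)})-m(X_1^{(j)})\big)^2.$$

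For any $\tilde m$, the last sum is at most

$$2B\Big\{2\sum_{j\le N}|m-\tilde m|(X_1^j)+\operatorname{TV}(\tilde m)\Big\}.$$

So the bias is at most $C/N+C\omega(1/N)$, which Theorem 2 bounds by $CN^{-\alpha}(\log N)^{k/2+2}$.

The empirical variance of the true outputs has mean absolute error at most $CN^{-1/2}$. Since $S=1-\mathbb E\operatorname{Var}(Y\mid X_1)/\operatorname{Var}(Y)$ and $\operatorname{Var}(Y)\ge1/B$, the upper bound follows. ∎
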